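# A Cube-Root Law for Constructing Large Systems of Structural Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to estimate every equation of a sparse, well-conditioned linear system with $p$ endogenous variables, one instrument per variable, feedback, and correlated errors. The reduced form may be dense. With known instrument covariance, the answer is of order $\log p$ if the matrix of regulatory effects has operator norm at most one. Under any larger bound it is $p^{1/3+o(1)}$, even with two regulators per equation. The minimax squared error is then $\min\{1,\log p/n+p^{1+o(1)}/n^3\}$. It is attained in polynomial time by a two-stage method which first estimates the targets of each regulator. With unknown instrument covariance, the required sample size rises from $p^{1/3+o(1)}$ to $p^{1/2+o(1)}$.

## 1. Introduction

We study $n$ observations on $p$ endogenous and $p$ exogenous variables, stored in the $n\times p$ matrices $\mathbf Y$ and $\mathbf X$ and linked by the structural equations
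$$\mathbf Y=\mathbf Y\Gamma+\mathbf X\Psi+\boldsymbol\epsilon. \tag{1}$$
Here $\Gamma_{jk}$ is the regulatory effect of variable $j$ on variable $k$, $\Gamma_{kk}=0$, and $\gamma_k$ denotes the $k$-th column of $\Gamma$. The matrix $\Psi$ is diagonal, so each endogenous variable has its own instrument. The reduced form is $\mathbf Y=\mathbf X\pi+\boldsymbol\xi$, with $\pi=\Psi(I-\Gamma)^{-1}$.

In genetical genomics, (1) describes a gene regulatory network with local genetic variants as instruments. Chen et al. (2018) proposed to fit it by two-stage penalized least squares (2SPLS). They argued that a sparse network may have a dense reduced form with many weak effects, and therefore used ridge regression at the first stage. Their application has $p=722$ and $n=112$, but their theory requires $p=o(n)$. This leaves a basic question open. If only the network is sparse, how many observations does it take to construct it?

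Most results for $p>n$ restrict the reduced form. Lin et al. (2015), Zhu (2018) and Gold et al. (2020) assume that it is sparse, and Ren and Zhang (2018) screen it. Juodis et al. (2026) allow each equation only boundedly many candidates correlated with its structural part. Gautier et al. (2018) and Belloni et al. (2022) avoid a first stage, but their error bounds are divided by a sensitivity constant, which can be of order $p^{-1/2}$ in the systems considered here. Minimax theory for cyclic models is available in other settings: with interventions, independent errors, $\|\Gamma\|<1$ and $n>p$ (Hütter and Rigollet, 2019), and for recovering strongly connected components under non-Gaussian errors (Oh et al., 2026).

For a single equation with an unrestricted reduced form, the theory of many instruments has a square-root barrier. The concentration parameter must dominate the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). In our setting this suggests $n\gg\sqrt p$, whereas sparsity suggests $n\gg\log p$.

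We show that the answer can lie strictly in between. Let $\rho$ bound the operator norm of $\Gamma$, which we call the *gain*. For well-conditioned systems with boundedly many regulators per equation and arbitrarily correlated errors, the sample size needed to estimate all equations to a small fixed accuracy is as follows.

| Gain | Instrument covariance | Sample size |
|---|---|---|
| $\rho\le 1$ | known | of order $\log p$ |
| $\rho>1$ | known | $p^{1/3+o(1)}$ |
| $\rho>1$ | unknown | $p^{1/2+o(1)}$ |

The middle row is our main result, and it has two consequences. First, sparsity, strong instruments and good conditioning together do not yield logarithmic sample complexity. Below $p^{1/3}$ observations, even the sign of one specified effect of constant size cannot be determined. Second, the limited-information approach behind 2SPLS, which ignores the structure of the other equations, loses a power of $p$. Gain above one is not unusual: a single equation with three effects of size $0.6$ produces it.

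Section 2 states the model. Section 3 presents the view that leads to the method of Section 4. The main theorems are in Section 5, their scope is discussed in Section 6, and all proofs are in the appendices.

## 2. The Identifiable Model

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $|\cdot|$ the entrywise absolute value. The $e_j$ are the standard basis vectors. Fix $s\ge1$, $\rho>0$ and $K\ge1$.

**Assumption A.** $\Psi$ is diagonal, with $K^{-1}\le|\Psi_{kk}|\le K$.

**Assumption B.** The rows of $(\mathbf X,\boldsymbol\epsilon)$ are independent copies of a centered vector $(x,\epsilon)$ with sub-Gaussian norm at most $K$. Moreover, $E[x\epsilon^T]=0$ and $\Sigma=E[xx^T]\succeq K^{-1}I$.

**Assumption C.** Each $\gamma_k$ has at most $s$ nonzero entries, $\|\Gamma\|\le\rho$, and $\|(I-\Gamma)^{-1}\|\le K$.

**Assumption D.** $\Sigma$ is known.

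A regulator may have any number of targets, and nonzero effects may be arbitrarily small. Unlike Chen et al. (2018), we let the errors of different equations be correlated, as they are under hidden confounding. Assumption D holds for randomized instruments and for experimental crosses with a known genetic map. We remove it in Section 5.3.

Throughout, $c$ and $C$ are positive constants depending only on $s,\rho,K$ and the parameter $\eta$ below, and $p$ exceeds such a constant.

## 3. The Regulator-Wise View of the Reduced Form

Let $B=(I-\Gamma)\Psi^{-1}=\pi^{-1}$, with columns $b_k$ and rows $B_{j\cdot}$. Put
$$m=s+1,\qquad \kappa=K^2(1+\rho),\qquad \beta=\kappa\sqrt m,\qquad \tau=\sqrt{\log p/n}.$$
Then $\|B\|,\|\pi\|\le\kappa$, and each $b_k$ has at most $m$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\sum_j\|B_{j\cdot}\|_1^2\le\beta^2p. \tag{2}$$

It suffices to estimate $B$. We convert an estimate $b$ of $b_k$ into $e_k-b/(e_k^Tb)$ if $|e_k^Tb|\ge1/(2K)$, and into $0$ otherwise. Since $|B_{kk}|\ge 1/K$, the result is within $C\|b-b_k\|_2$ of $\gamma_k$.

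Split the sample into three parts $(\mathbf X_l,\mathbf Y_l)$ of size $n_0=\lfloor n/3\rfloor$. Each gives an unbiased estimate $\hat\pi_l=\Sigma^{-1}\mathbf X_l^T\mathbf Y_l/n_0$ of $\pi$.

The usual approach seeks the regulators of variable $k$ by solving $\pi b_k=e_k$. We instead seek the targets of regulator $j$ by solving $B_{j\cdot}\pi=e_j^T$. This is more stable, because the error is the residual multiplied on the right by $B$, which mixes only $m$ entries at a time. Define
$$t_j\in\arg\min\big\{\|t\|_1:\ \|t\|_2\le\kappa,\ \|\hat\pi_1^Tt-e_j\|_\infty\le C_0\tau\big\}, \tag{3}$$
a nonsymmetric version of the program of Cai et al. (2011). For a vector $u$, let $\operatorname{ex}(u)=\|(|u|-C_1\tau)_+\|_2$ be its excess over the noise level.

**Proposition 3.1.** *Suppose Assumptions A–D hold and $n\ge3\log p$. For suitable constants $C_0,C_1$, with probability $1-O(p^{-2})$, every $j$ satisfies*
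$$\|t_j\|_1\le\|B_{j\cdot}\|_1,\qquad \operatorname{ex}(t_j^T-B_{j\cdot})\le C_1\tau(1+\|t_j\|_1).$$

By (2), only about $p/n$ regulators are poorly estimated. They may nevertheless influence any equation, and a regulator with many weak effects need not be recognizable as one of them. The next section shows how to confine their influence to an observable subspace of the instruments.

## 4. The Two-Stage Instrument Reduction Method

### 4.1 The Method

Fix $\eta\in(0,1/3]$ and let $\varsigma=p^{-\eta/3}$.

At the first stage, let $T$ have rows $t_j^T$. Obtain $\tilde B$ by keeping the $m$ entries of largest absolute value in each column of $T$. Obtain $\hat B$ from $\tilde B$ by setting to zero the rows in
$$\mathcal H=\{j:\ \tau\|t_j\|_1>\varsigma\ \text{ or }\ \operatorname{ex}(T_{j\cdot}-\tilde B_{j\cdot})>\varsigma\}.$$
Next, find the widely connected regulators with a centrality score in the style of Katz (1953):
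$$\Omega=\frac{|\hat B||\hat B|^T}{2\beta^2},\qquad \omega=(I-\Omega)^{-1}|\hat B|\mathbf 1,\qquad \mathcal J=\{j:\tau\omega_j>\varsigma\}.$$
Let $\mathcal N$ be the span of the right singular vectors of $\hat B$ with singular values below $1/(2\kappa)$. Let $\Pi$ be the orthogonal projection onto $\mathcal N+\operatorname{span}\{\hat B_{j\cdot}^T:j\in\mathcal J\}$.

At the second stage, solve for each $k$
$$\hat b_k\in\arg\min\big\{\|b\|_1:\ \|W(\hat\pi_3b-e_k)\|_\infty\le\lambda\big\},\qquad W=\begin{pmatrix}\hat B\\ \hat\pi_2^T\Pi\end{pmatrix}, \tag{4}$$
and convert $\hat b_k$ to $\hat\gamma_k$. This is a Dantzig selector (Candès and Tao, 2007; Gautier et al., 2018) with split-sample instruments (Angrist and Krueger, 1995). What is new is the choice of $W$.

The method consists of $2p$ convex programs and standard linear algebra. If a program is infeasible, it returns zero.

### 4.2 Tuning Parameter Selection

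We take $\lambda=C_2\tau\max_j\|W_{j\cdot}\|_2$. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in this order, in terms of $s,\rho,K$. No knowledge of the error covariance is needed beyond Assumption B.

## 5. Theoretical Properties

Our loss is $\ell(\hat\Gamma)=\max_k\|\hat\gamma_k-\gamma_k\|_2^2$. All upper bounds assume $n\ge3\log p$. In the lower bounds, $K_0(\rho)$ is a constant depending only on $\rho$.

### 5.1 The Gain is at Most One

In this case no first stage is needed, however dense the reduced form is.

**Theorem 5.1.** *Under Assumptions A–D with $\rho\le1$, the estimator (4) with $W=I$ satisfies $\ell(\hat\Gamma)\le C\log p/n$ with probability at least $1-1/p$.*

### 5.2 The Gain is Larger Than One

We start with the performance of the full method.

**Theorem 5.2 (Upper Bound).** *Under Assumptions A–D, the following hold with probability at least $1-1/p$.*

*a. The estimates $\tilde\gamma_k$ obtained from $\tilde B$ satisfy $p^{-1}\sum_k\|\tilde\gamma_k-\gamma_k\|_2^2\le C\log p/n$.*

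*b. If $n\ge p^{1/3}$, the two-stage estimator satisfies*
$$\ell(\hat\Gamma)\le C\left(\frac{\log p}{n}+\frac{p^{1+\eta}}{n^3}\right).$$

The second term arises because $\Pi$ has rank $r\approx p/n$, and $r$ instruments contribute a squared error of about $r/n^2$. Thus all equations are estimated consistently from slightly more than $p^{1/3}$ observations. From slightly more than $p^{1/2}$, they are estimated at the rate of sparse regression with exogenous covariates.

Part (a) says that a typical equation is easy. The next theorem shows that the second term in part (b) is nevertheless unavoidable.

**Theorem 5.3 (Lower Bound).** *Let $s\ge2$, $\rho>1$ and $K\ge K_0(\rho)$. For every $n$ and every estimator, there is a Gaussian system satisfying Assumptions A–D with $\Psi=\Sigma=I$ for which*
$$P\left(\ell(\hat\Gamma)\ge c\min\Big\{1,\ \frac{\log p}{n}+\frac{p}{n^3}\Big\}\right)\ge\frac13 .$$
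*For $\rho\le1$, the same holds without the term $p/n^3$.*

The proof makes about $n$ sparse equations act together as one equation with about $n$ undetectably weak effects. There is room for about $p/n$ such groups. We connect them so that the reduced form of one variable combines their instruments with random signs, and show that the whole system reveals little about these signs.

The same construction gives a version of the known square-root barrier.

**Proposition 5.1 (Limited Information).** *In the setting of Theorem 5.3 with $\rho>1$, require sparsity only of $\gamma_2$. If $n\le\sqrt p$, every estimator has $P(|\hat\Gamma_{12}-\Gamma_{12}|\ge c)\ge1/3$ for some such system.*

Hence a method can attain Theorem 5.2.b only by using the sparsity of the other equations.

### 5.3 The Instrument Covariance is Unknown

Without Assumption D, the sparsity of the other equations no longer lowers the exponent.

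**Theorem 5.4.** *Suppose only Assumptions A–C are imposed.*

*a. A polynomial-time estimator satisfies $\ell(\hat\Gamma)\le C(1+p/n)\log p/n$ with probability at least $1-1/p$.*

*b. Let $s\ge2$, $\rho>1$, $K\ge K_0(\rho)$ and $n\le c\sqrt p/\log p$. Every estimator has $P(|\hat\Gamma_{12}-\Gamma_{12}|\ge c)\ge1/3$ for some Gaussian system.*

## 6. Discussion

The obstacle we have identified is a combination of weak effects, amplification and confounding. Weak effects are essential. If all nonzero effects exceed a fixed constant, Assumption C bounds the number of targets of each regulator. Then $\|\delta\|_\infty\le C\|\pi\delta\|_\infty$ for all $\delta$, and the conclusion of Theorem 5.1 follows from Lemma 4 for any gain. A minimum-signal condition on the whole network therefore does more than exclude undetectable edges. It also excludes the mechanism by which such edges conceal strong ones.

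Several limitations remain. Theorems 5.2 and 5.3 differ by the factor $p^\eta$, and our constants grow quickly as $\eta$ decreases. We treat $s$ as fixed and have not evaluated the method numerically. The lower bounds use correlated errors, so they do not apply when the errors are known to be independent. Finally, like Chen et al. (2018), we assume that (1) is well conditioned, but not that it is the equilibrium of a stable dynamical system.

## Appendix A: Proof of Proposition 3.1

Write $\Delta_l=\hat\pi_l-\pi$. "With high probability" means with probability $1-O(p^{-2})$. We use two standard facts (Vershynin, 2018).

**(F1)** For fixed $u,w$, Bernstein's inequality gives $|u^T\Delta_lw|\le C\|u\|_2\|w\|_2(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$.

**(F2)** An $a\times b$ matrix with independent centered rows of sub-Gaussian norm at most $M$ has norm at most $CM(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. For independent standard normal entries, the bound $\sqrt a+\sqrt b+t$ holds with probability at least $1-e^{-t^2/2}$.

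The set $\mathcal U_k=\{u:\|u\|_2\le1,\|u\|_1\le\sqrt k\}$ lies in twice the convex hull of the $k$-sparse unit vectors (Plan and Vershynin, 2013). Apply (F1) with $t=Ck\log p$ to $1/4$-nets of the $k$-dimensional coordinate spheres, which have at most $(9p)^k$ points in all. With high probability,
$$|u^T\Delta_1w|\le C\tau\sqrt k\qquad\text{for all }k\le\tau^{-2}\text{ and }u,w\in\mathcal U_k. \tag{5}$$
Also $\|B\Delta_1\|_{\max}\le C_0\tau$ with high probability. Then $B_{j\cdot}^T$ is feasible in (3), which proves the first claim.

Let $k=\max\{1,\lceil\|t_j\|_1^2\rceil\}$, so that $\sqrt k\le1+\|t_j\|_1$. If $k>\tau^{-2}$, the second claim holds for $C_1\ge2\kappa$, because $\|t_j^T-B_{j\cdot}\|_2\le2\kappa$.

Otherwise, let $w$ be a $k$-sparse unit vector. Then $Bw$ is $mk$-sparse, so $Bw\in\beta\,\mathcal U_k$. Also $t_j\in\kappa\,\mathcal U_k$. By (3) and (5),
$$|(t_j^T-B_{j\cdot})w|=|(t_j^T\hat\pi_1-e_j^T)Bw-t_j^T\Delta_1Bw|\le C_1\tau\sqrt k .$$
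Thus the $k$ largest entries of $t_j^T-B_{j\cdot}$ have Euclidean norm at most $C_1\tau\sqrt k$. Every remaining entry is then at most $C_1\tau$ in absolute value, and the second claim follows. ∎

## Appendix B: Proofs of Theorems 5.1 and 5.2

The theorems follow from four lemmas. Write $I_{\mathcal A}$ for the projection onto the coordinates in $\mathcal A$.

**Lemma 1.** *If each column of $M$ has at most $k$ nonzero entries, then $\|M\|\le\||M|\|\le\sqrt k\max_j\|M_{j\cdot}\|_2$.*

*Proof.* Sum the inequality $(|M|u)_j^2\le\|M_{j\cdot}\|_2^2\sum_{i:M_{ji}\ne0}u_i^2$ over $j$. ∎

In particular, $\||\hat B|\|\le\beta$ and $\|\Omega\|\le1/2$.

**Lemma 2.** *On the event of Proposition 3.1, $\|\tilde B-B\|_F^2\le Cp\tau^2$. If also $n\ge p^{1/3}$, then $\operatorname{rank}\Pi\le Cp\tau^2/\varsigma^2$ and*
$$I_{\mathcal H^c}B=\hat B+S+R,\qquad \|S\|_{1\to1}\le C\tau,\quad\|S\|\le C,\quad\|R\|\le C\varsigma,$$
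*where $\|\cdot\|_{1\to1}$ is the largest absolute column sum.*

*Proof.* Put $E=T-B$ and $D=T-\tilde B$. Proposition 3.1 and (2) give $\sum_j\operatorname{ex}(E_{j\cdot})^2\le Cp\tau^2$. In column $i$ of $T$, deleting the $m$ largest entries removes at least as much excess as deleting the support of $b_i$. Off that support, $T$ and $E$ agree. Hence
$$\sum_j\operatorname{ex}(D_{j\cdot})^2\le\sum_j\operatorname{ex}(E_{j\cdot})^2\le Cp\tau^2.$$
Together with (2), this gives $|\mathcal H|\le Cp\tau^2/\varsigma^2$. Entrywise,
$$(|\tilde B-B|-2C_1\tau)_+\le(|E|-C_1\tau)_++(|D|-C_1\tau)_+. \tag{6}$$
The Frobenius bound follows, since $\tilde B-B$ has at most $2m$ nonzero entries per column.

Now let $n\ge p^{1/3}$, so that $\tau\le\varsigma$. Obtain $S$ by clipping the entries of $I_{\mathcal H^c}(B-\tilde B)$ at $\pm2C_1\tau$, and let $R$ be the remainder. Both have at most $2m$ nonzero entries per column. The rows of $S$ have norm at most $2\kappa$. By (6), Proposition 3.1 and the definition of $\mathcal H$, the rows of $R$ have norm at most $C\varsigma$. With Lemma 1, this gives the three norm bounds.

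Let $\mathcal H'=\mathcal H\cup\{j:\|S_{j\cdot}\|_2>\varsigma\}$. Since $\|S\|_F^2\le Cp\tau^2$, we have $|\mathcal H'|\le Cp\tau^2/\varsigma^2$. By Lemma 1, the rows of $B-\hat B$ outside $\mathcal H'$ form a matrix of norm at most $C\varsigma$. So if $Bu$ vanishes on $\mathcal H'$, then
$$\|\hat Bu\|_2\ge\|Bu\|_2-C\varsigma\|u\|_2\ge\|u\|_2/(2\kappa).$$
Therefore $\dim\mathcal N\le|\mathcal H'|$. Finally, $\|\omega\|_2\le2\beta\sqrt p$ gives $|\mathcal J|\le Cp\tau^2/\varsigma^2$. ∎

**Lemma 3 (Instrument Reduction).** *On the event of Proposition 3.1, if $n\ge p^{1/3}$, every $\delta\in\mathbb R^p$ satisfies*
$$\|\delta\|_2^2\le C\|\delta\|_1\big(\|\hat B\pi\delta\|_\infty+\|\pi^T\Pi\pi\delta\|_\infty\big).$$

*Proof.* Put $g=\pi\delta$ and $f=\hat Bg$. By Lemma 2 and the definition of $\mathcal N$,
$$f=I_{\mathcal H^c}\delta-Sg-Rg,\qquad \|g\|_2\le\|\Pi g\|_2+2\kappa\|f\|_2. \tag{7}$$
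Let $N$ be an integer to be fixed at the end. Until then, constants do not depend on $N$. Define an approximate inverse of $\hat B$,
$$P=\beta^{-2}\sum_{t=0}^{N-1}(I-\hat B^T\hat B/\beta^2)^t\hat B^T.$$
Then $\|P\|\le N$ and $I-P\hat B=(I-\hat B^T\hat B/\beta^2)^N$. With $q=1-(2\kappa\beta)^{-2}$, it follows that
$$\|g-Pf\|_2\le\|\Pi g\|_2+q^N\|g\|_2.$$
Entrywise, $|\hat B|\mathbf 1\le\omega$ and $\Omega\omega\le\omega$. Hence
$$|P|^T\mathbf 1\le\sum_{t<N}(I+2\Omega)^t\omega\le3^N\omega.$$

Set $M=SPI_{\mathcal J^c}$. Then $\|M\|\le CN$. By the definition of $\mathcal J$, for $p$ large in terms of $N$,
$$\|M\|_{1\to1}\le C\tau\cdot3^N\varsigma/\tau\le\sqrt\varsigma\le1/2.$$
With $L=\lceil6/\eta\rceil$, this gives $\|M^L\|\le\sqrt p\,\|M\|_{1\to1}^L\le p^{-1/2}$. Since $(I+M)^{-1}=(I-(-M)^L)^{-1}\sum_{t<L}(-M)^t$, we can bound the inverse in both norms:
$$\|(I+M)^{-1}\|_{1\to1}\le2,\qquad\|(I+M)^{-1}\|\le(CN)^L. \tag{8}$$

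The first equation of (7) reads $(I+M)f=I_{\mathcal H^c}\delta-z$, where
$$z=S(g-Pf)+SPI_{\mathcal J}f+Rg.$$
Because $I_{\mathcal J}f=I_{\mathcal J}\hat B\Pi g$, we have $\|z\|_2\le CN\|\Pi g\|_2+C(q^N+\varsigma)\|g\|_2$.

By (8), $f=f_1+f_2$ with $\|f_1\|_1\le2\|\delta\|_1$ and $\|f_2\|_2\le(CN)^L\|z\|_2$. From $\|f\|_2^2\le\|f\|_\infty\|f_1\|_1+\|f\|_2\|f_2\|_2$ we get
$$\|f\|_2\le(2\|\delta\|_1\|f\|_\infty)^{1/2}+\|f_2\|_2.$$
Substituting in the second part of (7),
$$\|g\|_2\le C(\|\delta\|_1\|f\|_\infty)^{1/2}+(CN)^{L+1}\big\{\|\Pi g\|_2+(q^N+\varsigma)\|g\|_2\big\}.$$
Fix $N$ so that $(CN)^{L+1}q^N\le1/4$, and take $p$ so large that $(CN)^{L+1}\varsigma\le1/4$. The term in $\|g\|_2$ on the right can then be absorbed. The lemma follows from $\|\delta\|_2\le\kappa\|g\|_2$ and $\|\Pi g\|_2^2\le\|\delta\|_1\|\pi^T\Pi\pi\delta\|_\infty$. ∎

**Lemma 4.** *Let $W$ have at most $2p$ rows and be independent of the third subsample. With high probability, each $\delta=\hat b_k-b_k$ from (4) satisfies*
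$$\|\delta\|_1\le2\sqrt m\|\delta\|_2,\qquad\|\delta\|_1\le2\beta,\qquad\|W\pi\delta\|_\infty\le C\lambda.$$

*Proof.* By (F1), $\|W\Delta_3B\|_{\max}$ and $\|W\Delta_3\|_{\max}$ are at most $\lambda$ with high probability. Then $b_k$ is feasible and $\|\hat b_k\|_1\le\|b_k\|_1\le\beta$. Consequently the $\ell_1$ norm of $\delta$ off the support of $b_k$ is at most its $\ell_1$ norm on that support. This gives the first two claims. Finally, $\|W\pi\delta\|_\infty\le2\lambda+\lambda\|\delta\|_1$. ∎

**Proof of Theorem 5.1.** If $\delta=(I-\Gamma)u$, then $2\delta^Tu-\|\delta\|_2^2=\|u\|_2^2-\|\Gamma u\|_2^2\ge0$. Since $u=\Psi^{-1}\pi\delta$,
$$\|\delta\|_2^2\le2K\|\delta\|_1\|\pi\delta\|_\infty.$$
Lemma 4 with $W=I$ gives $\|\hat b_k-b_k\|_2\le C\tau$. ∎

**Proof of Theorem 5.2.** Part (a) follows from Lemma 2.

For (b), let $r=\operatorname{rank}\Pi$ and condition on the first subsample. By (F2), with high probability, for all $j$,
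$$\|\Pi\hat\pi_2e_j\|_2\le\|\mathbf X_2\Sigma^{-1}\Pi\|\,\|\mathbf Y_2e_j\|_2/n_0\le C\sqrt{1+r/n}.$$
So $\lambda\le C\tau\sqrt{1+r/n}$. By (F1), $\|\Delta_2^T\Pi\pi\|_{\max}\le C\tau$ with high probability. For $\delta=\hat b_k-b_k$, Lemma 4 now gives
$$\|\hat B\pi\delta\|_\infty+\|\pi^T\Pi\pi\delta\|_\infty\le C(\lambda+\tau).$$
By Lemma 3, the bound $\|\delta\|_1\le2\sqrt m\|\delta\|_2$, and the rank bound of Lemma 2,
$$\|\delta\|_2^2\le C\tau^2\Big(1+\frac rn\Big)\le C\Big(\frac{\log p}{n}+\frac{p^{1+2\eta/3}\log^2p}{n^3}\Big).\qquad∎$$

## Appendix C: Proofs of Theorem 5.3 and Proposition 5.1

Here observations are column vectors, and the rows of a coefficient matrix are equations. We give six lemmas before the main construction. The first uses the fact that a sparse matrix can single out a completely delocalized vector, which also underlies the "ghost" projections of Higson et al. (2002).

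**Lemma 5 (Towers).** *There is an absolute constant $s_0$ with the following property. For every power of two $q\ge2$, there is a $(2q-1)\times(2q-2)$ matrix $N$ with at most $s_0$ nonzero entries per row, singular values in $[1,s_0]$, and $w^TN=0$. Here $w$ equals $q^{-1/2}$ on $q$ coordinates, called leaves, and vanishes elsewhere.*

*Proof.* Index coordinates by the complete binary tree with $q$ leaves. Let $u_l$ be the constant positive unit vector on level $l$.

Bounded-degree graphs with Laplacian spectral gap bounded below exist for all these level sizes (see Hoory et al., 2006). Place one on each level. Let $\mathcal L$ be the direct sum of their Laplacians, scaled so that all gaps are at least $2$, with the zero block at the root.

Let $S$ have entry $2^{-1/2}$ at each (parent, child) position. Then $\|S\|=1$, $Su_{l+1}=u_l$ and $S^Tu_l=u_{l+1}$, while $Su_0=0$ and $S^Tw=0$. Thus $\mathcal L+S$ preserves $\operatorname{span}\{u_l\}$ and its orthogonal complement. On the complement, its singular values are at least $2-1$. On the span, it is a shift with kernel $u_0$ and left null vector $w$. Delete its root column, which is zero. ∎

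**Lemma 6 (Embedding).** *Consider a family of centered Gaussian laws of $(x,y,y_\star)\in\mathbb R^{p_1}\times\mathbb R^{p_1}\times\mathbb R$, with $y_0$ a designated coordinate of $y$. Suppose each law has a matrix $A=A_0+A_1$ and a number $\theta$ such that:*

1. *$Ay-x$ and $y_\star-\theta y_0$ are uncorrelated with $x$.*
2. *$A_0$ is common to the family and has at most $M$ nonzero entries per row, while $A_1$ has at most two.*
3. *$A_0$, $A_1$, $A^{-1}$, $\operatorname{Cov}(x)^{-1}$ and $\operatorname{Cov}(x,y,y_\star)$ have norm at most $M$.*

*Let $\rho>1$ and $|\theta|\le(\rho-1)/3$. There are $L,K_0$ depending only on $\rho,M$ such that, for $p>Lp_1$, a single Markov kernel maps each law to a Gaussian system satisfying Assumptions A–C with $s=2$, $K=K_0$, $\Psi=I$ and $\Gamma_{12}=\theta$. If $\operatorname{Cov}(x)=I$, then $\Sigma=I$.*

*Proof.* Write $I-A=\sum_{l\le l_0}E_l$ with $l_0\le M+2$. Here $E_1=-A_1$, and the other $E_l$ divide up the entries of $I-A_0$, taking at most one per row each. All have bounded norm, by Lemma 1 applied to transposes. Set $E_l=0$ for $l>l_0$ and $\varrho=(\rho+2)/3$. For $L>l_0$, consider
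$$y^{(l)}=\varrho\,y^{(l-1)}+\varrho^{l-L}E_l\,y^{(L)}+x^{(l)}+\epsilon^{(l)},\qquad l=1,\dots,L,\quad y^{(0)}=0. \tag{9}$$
There are no self-loops, and each equation has at most two regulators. The gain is at most $\varrho+C\varrho^{l_0-L}$, which is at most $(2\rho+1)/3$ for large $L$. Multiplying equation $l$ by $\varrho^{L-l}$ and summing gives
$$Ay^{(L)}=\sum_l\varrho^{L-l}(x^{(l)}+\epsilon^{(l)}). \tag{10}$$
So the coefficient matrix of (9) has a bounded inverse: (10) bounds $y^{(L)}$ in terms of the inputs, and (9) then bounds the other layers.

The kernel is as follows. Let $\sigma^2=\sum_l\varrho^{2(L-l)}$. Mix $x$ with $L-1$ independent standard normal vectors by an orthogonal $L\times L$ matrix, so that $\sum_l\varrho^{L-l}x^{(l)}=\sigma x$. Set $y^{(L)}=\sigma y$. Draw independent standard normal $\epsilon^{(2)},\dots,\epsilon^{(L)}$, and solve equations $L,\dots,2$ backwards for the other layers. This does not use $A_1$. By (10), the error $\epsilon^{(1)}$ defined by the first equation has bounded covariance and is uncorrelated with all instruments.

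Finally, add the variable $\sigma y_\star+x_\star$, with a fresh standard normal instrument $x_\star$. Its only regulator is $y^{(L)}_0$, with effect $\theta$, and its error is $\sigma(y_\star-\theta y_0)$. This raises the gain by at most $|\theta|$. Pad with isolated variables and relabel. ∎

**Lemma 7.** *Let $u$ be a random unit vector, $\mathcal D$ any data, and $Z_t=\sqrt t\,u+g$, with $g$ standard normal and independent of $(u,\mathcal D)$. If $E\|E[u\mid\mathcal D,Z_t]\|_2^2\le\Lambda$ for all $t\le t_0$, then $(\mathcal D,Z_{t_0})$ and $(\mathcal D,-Z_{t_0})$ are within total variation $\sqrt{t_0\Lambda}$.*

*Proof.* The Kullback–Leibler (KL) divergence of $(\mathcal D,Z_t)$ from $(\mathcal D,g)$ equals $t/2-I(u;Z_t\mid\mathcal D)$. By Guo et al. (2005), the derivative of this mutual information is $\frac12E\|u-E[u\mid\mathcal D,Z_t]\|_2^2$. Hence the divergence at $t_0$ is at most $t_0\Lambda/2$. Apply Pinsker's inequality and the symmetry of $g$. ∎

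The next lemma is known. We give the argument of Bauerschmidt and Bodineau (2019).

**Lemma 8.** *For symmetric $J$, let $Q_J(v)\propto\exp(v^TJv/2)$ on $\{\pm1\}^h$. If $\|J\|\le1/4$, every law $P$ satisfies $\|E_Pv\|_2^2\le4\,\mathrm{KL}(P\|Q_J)$.*

*Proof.* Adding $I/4$ to $J$ does not change $Q_J$, so assume $0\preceq J\preceq I/2$. Tilt $Q_J$ by $e^{a^Tv}$ and draw $g\mid v\sim N(J^{1/2}v,I)$. Given $g$, the coordinates of $v$ are independent with means $\tanh(J^{1/2}g+a)$.

The negative log-density of $g$ has Hessian at least $I-J\succeq I/2$. So $\operatorname{Var}F(g)\le2E\|\nabla F(g)\|_2^2$ for smooth $F$ (Brascamp and Lieb, 1976). The law of total variance gives $\operatorname{Cov}(v)\preceq2I$ under every tilt. Since $Q_J$ has mean zero, $\log E_{Q_J}e^{a^Tv}\le\|a\|_2^2$. Therefore $\mathrm{KL}(P\|Q_J)\ge a^TE_Pv-\|a\|_2^2$. Take $a=E_Pv/2$. ∎

Part (a) below evaluates, in a symmetric case, the permanent formula of Han and Niles-Weed (2024).

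**Lemma 9.** *Let $0<\nu\le1/4$, $d\ge2$, $P_r=N(\nu e_r,I_d)$ and $\bar P=d^{-1}\sum_rP_r$, identified with their densities.*

*a. For a uniform permutation $\varphi$, the mixture $E_\varphi\bigotimes_jP_{\varphi(j)}$ has KL divergence at most $1/d$ from $\bar P^{\otimes d}$.*

*b. Let $f(y)=\frac12\log\{\bar P(y)/\bar P(-y)\}$. A $d\times d$ matrix of independent copies of $f(y)$, $y\sim\bar P$, has norm at most $C\nu$ with probability $1-O(d^{-3})$. The constants are absolute.*

*Proof.* (a) By symmetry, and because its average over $r'$ is one,
$$\int P_rP_{r'}/\bar P=1-a+da\mathbf 1\{r=r'\}$$
for some $a$. By convexity, $(d-1)a=\chi^2(P_1\|\bar P)\le e^{2\nu^2}-1<0.14$. The number $F$ of fixed points of a uniform permutation satisfies $E(1+t)^F=\sum_{i\le d}t^i/i!\le e^t$ for $t\ge0$. So the $\chi^2$ divergence of the mixture satisfies
$$1+\chi^2=(1-a)^dE\Big(1+\frac{da}{1-a}\Big)^F\le\exp\Big(\frac{da^2}{1-a}\Big)\le e^{1/d}.$$
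Now use $\mathrm{KL}\le\log(1+\chi^2)$.

(b) Consider the convex set $\mathcal K=\{y:|\sum_ry_r|\le d,\ \sum_r\cosh(2\nu y_r)\le2d\}$. Markov's inequality with tenth moments of the two centered sums gives $\bar P(\mathcal K^c)=O(d^{-5})$.

We have $2f(y)=\log\sum_re^{\nu y_r}-\log\sum_re^{-\nu y_r}$. On $\mathcal K$, $\sum_re^{\pm\nu y_r}\ge de^{-\nu}$ and $\sum_re^{\pm2\nu y_r}\le4d$, so $\|\nabla f\|_2\le3\nu/\sqrt d$ there.

Let $\tilde f$ be $f$ composed with the projection onto $\mathcal K$. It is odd, permutation invariant and $3\nu/\sqrt d$-Lipschitz. Its law under $\bar P$ is its law under $P_1$, so after centering it has sub-Gaussian norm at most $C\nu/\sqrt d$. Under $N(0,I)$ it has mean zero and variance at most $9\nu^2/d$. Since $\chi^2(\bar P\|N(0,I))=(e^{\nu^2}-1)/d$, Cauchy–Schwarz gives $|E_{\bar P}\tilde f|\le C\nu^2/d$.

Apply (F2) to the centered matrix built from $\tilde f$, and add its mean, which has norm at most $C\nu^2$. The matrices built from $f$ and $\tilde f$ agree with probability $1-O(d^{-3})$. ∎

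**Lemma 10.** *Let $\vartheta_1,\dots,\vartheta_h\in\mathbb R^n$ have norm at most one. Let $\varphi:[hd]\to[h]$ be uniform among maps whose fibers all have size $d$. Given $\varphi$, draw $o_r\sim N(\vartheta_{\varphi(r)},I)$ independently. Let $Q$ be the uniform mixture of the $2h$ laws $N(\pm\vartheta_j,I)$. Then*
$$\mathrm{KL}(P_o\|Q^{\otimes hd})\le\frac{2d}{h}\sum_{j,j'}\sinh(\vartheta_j^T\vartheta_{j'})+5\{1+\log(hd)\}.$$

*Proof.* Take densities and $L^2$ norms relative to $N(0,I)$. The density $p_j$ of $N(\vartheta_j,I)$ satisfies $\langle p_j,p_{j'}\rangle=e^{\vartheta_j^T\vartheta_{j'}}$. The density $q$ of $Q$ is at least $e^{-1/2}$, because $\cosh\ge1$.

Given $\varphi(1),\dots,\varphi(r-1)$, the density $p^{(r)}$ of $o_r$ is the average of $p_{\varphi(r)},\dots,p_{\varphi(hd)}$. These form a sample without replacement from a population with mean $\bar p=h^{-1}\sum_jp_j$. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, the divergence is at most
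$$e^{1/2}\sum_rE\|p^{(r)}-q\|^2\le e^{1/2}\sum_r\Big(\|\bar p-q\|^2+\frac{e}{hd-r+1}\Big).$$
Finally, $\|\bar p-q\|^2=h^{-2}\sum_{j,j'}\sinh(\vartheta_j^T\vartheta_{j'})$. ∎

**Proof of Theorem 5.3.** It suffices to obtain the two terms separately.

For the first, take independent standard normal $x,\epsilon$ and $\Gamma=\theta e_je_1^T$, $j=2,\dots,p$. Each sample law has divergence $n\theta^2$ from the one with $\Gamma=0$. Fano's inequality with $\theta^2=c\min\{1,\log p/n\}$ gives the claim for every $\rho>0$.

For the second, fix a small absolute constant $\mu>0$ and then a large absolute constant $d_0$. Let $d$ be the smallest power of two with $d\ge\max\{n,d_0\}$. Let $h=ad$, where $1\le a\le d$ is a power of two chosen in Step 6. In Steps 1–5, constants are absolute.

*Step 1: The coefficients.* Identify $[h]$ with $[a]\times[a]\times[d/a]$. For $l=1,2$, fixing coordinate $l$ partitions $[h]$ into *blocks* of size $d$. Let $G_l$ average over these blocks, and let $G_0=G_1G_2=G_2G_1=\mathbf 1\mathbf 1^T/h$. Then $\mathcal L=2I-G_1-G_2$ has kernel spanned by $\mathbf 1$, and pseudoinverse $\mathcal L^+=(I+G_1+G_2-3G_0)/2$.

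Draw $v$ uniformly from $\{\pm1\}^h$, and put $V=\operatorname{diag}(v)$ and $u=v/\sqrt h$. With indices $0,\dots,h$, define the core matrix
$$A_c=\begin{pmatrix}0&u^T\\u&V\mathcal LV\end{pmatrix},\qquad A_c^{-1}=\begin{pmatrix}0&u^T\\u&V\mathcal L^+V\end{pmatrix}.$$

We implement each row of $A_c$ by a tower from Lemma 5. Tower $0$ has $hd$ leaves, and towers $1,\dots,h$ have $2d$ leaves each. Let $N$ and $H$ be the direct sums of their matrices and of their null vectors. These have $p_1\le6hd$ rows, and $NN^+=I-HH^T$. Define a $p_1\times(h+1)$ matrix $F$, zero outside the leaf rows, as follows.

- For $i\ge1$, split the leaves of tower $i$ into two *cells* $(i,1),(i,2)$ of size $d$. Draw a uniform bijection $\varphi$ from cell $(i,l)$ to the block of partition $l$ containing $i$. Set
$$F_{r\cdot}=(2d)^{-1/2}\big(u_ie_0+2e_i-2v_iv_{\varphi(r)}e_{\varphi(r)}\big)^T.$$
- For tower $0$, draw $\varphi$ as in Lemma 10, and set $F_{r\cdot}=d^{-1/2}v_{\varphi(r)}e_{\varphi(r)}^T$.

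All draws are independent. Summing over leaves gives $H^TF=A_c$. The rows of $F$ are $3$-sparse and its columns have norm at most $5$, so $\|F\|\le9$ by Lemma 1.

Let $A=(F,N)$ act on $y=(y^c,y^a)$. The solution of $Ay=b$ is $y^c=A_c^{-1}H^Tb$, $y^a=N^+(b-Fy^c)$. Hence $\|A^{-1}\|\le11$. Let $A_0$ consist of $N$ and the terms in $2e_i$. The remainder $A_1$ has at most two nonzero entries per row.

*Step 2: The distribution.* Let $|\theta|\le1$. Take independent standard normal scalars $\alpha_1,\alpha_2,\alpha_3$ and vectors $g_1,g_2,g_3\in\mathbb R^h$. Independently, take a centered Gaussian $U=(U_1,U_2)$ with covariance $(V\oplus V)\Xi(V\oplus V)$, where
$$\Xi=\tfrac12I+\begin{pmatrix}-\mu^2(1+\theta^2)G_0&\mu\mathcal L^+\\ \mu\mathcal L^+&-\mu^2G_0\end{pmatrix}.$$
Put
$$\zeta_1=\mu\alpha_1u+g_1/\sqrt2,\qquad\zeta_2=\mu\alpha_2u+g_2/2,\qquad\zeta_3=\mu\theta\alpha_3u+g_3/2,$$
$$\bar y=U_2+\zeta_1,\qquad z=(\alpha_1,\ U_1+\zeta_2+\zeta_3),\qquad y^c=(\alpha_2,\bar y)/\mu,\qquad y_\star=\alpha_3/\mu.$$
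Given $v$, direct calculation gives
$$\operatorname{Cov}(z)=I,\quad\operatorname{Cov}(\bar y)=I,\quad\operatorname{Cov}(y^c,z)=A_c^{-1},\quad\operatorname{Cov}(y_\star-\theta y_0,z)=0.$$
With further independent standard normal $\xi,\xi'\in\mathbb R^{p_1}$, set
$$x=Hz+(I-HH^T)\xi',\qquad y^a=N^+(x-Fy^c-\xi/\mu^2).$$
Then $x$ is standard normal, and $Ay-x=H(A_cy^c-z)-(I-HH^T)\xi/\mu^2$ is uncorrelated with $x$. Thus the family meets conditions 1–3 of Lemma 6. It remains to compare the laws of $n$ observations at $\theta$ and $-\theta$, averaged over $v$ and the maps $\varphi$.

*Step 3: More informative data.* Bold symbols collect the $n$ observations as rows. Since $N^+H=0$, only the terms of $F$ involving $\varphi$ enter $y^a$. The sample can therefore be generated from $\mathbf U$, the $\boldsymbol\alpha_i$, the $\boldsymbol\zeta_i$, and the following leaf readings:
$$O_{il}=-\mu\sqrt{2/d}\;M_{il}\bar{\mathbf Y}_{\mathcal B}^T+\text{noise},\qquad o_r=\mu d^{-1/2}v_{\varphi(r)}\bar{\mathbf Y}_{\varphi(r)}+\text{noise}.$$
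Here $\mathcal B$ is the block of cell $(i,l)$, and $M_{il}$ is the signed permutation matrix with entries $v_iv_{\varphi(r)}$ at $(r,\varphi(r))$. The $o_r$ come from tower $0$. Subscripts on $\bar{\mathbf Y}$ select columns, and all noise entries are independent standard normal.

By (F2), every block satisfies $\|\bar{\mathbf Y}_{\mathcal B}\|\le3\sqrt d$, except with probability $2de^{-d/2}$. On this event, $O_{il}$ can be generated from
$$R_{il}=\nu M_{il}+\text{noise},\qquad\nu=5\mu.$$
Indeed, multiply $R_{il}$ on the right by $-(\mu/\nu)\sqrt{2/d}\,\bar{\mathbf Y}_{\mathcal B}^T$, which has norm below one, and add Gaussian noise to restore unit covariance. On the same event, the means of the $o_r$ are unchanged if we use
$$\vartheta_j=\mu d^{-1/2}v_j\bar{\mathbf Y}_j\mathbf 1\{\|\bar{\mathbf Y}_j\|_2\le3\sqrt d\},$$
and we do so from now on.

Let $\mathcal D_0=(\mathbf U,(R_{il}))$ and $\mathcal D=(\mathcal D_0,\boldsymbol\alpha_1,\boldsymbol\alpha_2,\boldsymbol\zeta_1,\boldsymbol\zeta_2,o)$. Up to total variation $2de^{-d/2}$, one kernel generates the sample from $(\mathcal D,\boldsymbol\alpha_3,\boldsymbol\zeta_3)$. The law of $(v,\mathcal D)$ does not depend on the sign of $\theta$. Given $\boldsymbol\alpha_3$, observing $\boldsymbol\zeta_3$ is equivalent to observing $\operatorname{sign}(\theta)Z_{t_0}$ from Lemma 7, with $t_0=4\mu^2\theta^2\|\boldsymbol\alpha_3\|_2^2$.

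*Step 4: The posterior given $\mathcal D_0$.* Define a reference law with the same $(v,\mathbf U)$, under which the vectors $v_iv_jR_{il}e_j$ are independent draws from $\bar P$. There are $2h$ cells. By Lemma 9.a, the law of $(v,\mathcal D_0)$ has divergence at most $2h/d\le2d$ from the reference law.

Under the reference law, the log-likelihood is quadratic in $v$, so the posterior is $Q_J$ for a matrix $J=J(\mathcal D_0)$. There are two contributions to $J$.

First, column $j$ of $R_{il}$ contributes $v_iv_jf(R_{il}e_j)$. For each $l$, the coefficients $f(R_{il}e_j)$ form a block-diagonal matrix. Under the true law, given $v$ and the maps $\varphi$, each block is a matrix as in Lemma 9.b conjugated by signs. This holds because $f$ is odd and permutation invariant. There are at most $2d$ blocks, so this contribution has norm at most $C\mu$ with probability $1-O(d^{-2})$.

Second, write $\Xi^{-1}=2I+\Theta$. The set $\{I,G_0,G_1,G_2\}$ is closed under multiplication. By the Neumann series, each $h\times h$ block $\Theta_{bb'}$ is a combination of these four matrices with coefficients $O(\mu)$. Up to a constant, $\mathbf U$ contributes
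$$-\tfrac12\sum_{b,b'=1}^2v^T\big(\Theta_{bb'}\circ\mathbf U_b^T\mathbf U_{b'}\big)v,$$
where $\circ$ is the entrywise product. The multiples of $I$ contribute constants and are dropped. Each $G_l\circ\mathbf U_b^T\mathbf U_{b'}$ is block diagonal, with blocks $\mathbf U_{b,\mathcal B}^T\mathbf U_{b',\mathcal B}/|\mathcal B|$, where $\mathcal B=[h]$ for $l=0$. Since $|\mathcal B|\ge d\ge n$, (F2) bounds all these blocks by $C$ with probability $1-O(de^{-d})$.

For $\mu$ small and $d_0$ large, we conclude that, under the true law,
$$P(\|J\|>1/4)\le1/d,\qquad E\,\mathrm{KL}(P_{v\mid\mathcal D_0}\|Q_J)\le2d. \tag{11}$$
The second bound follows from the chain rule.

*Step 5: The remaining information.* Comparison with pure noise shows that $(\boldsymbol\alpha_1,\boldsymbol\alpha_2,\boldsymbol\zeta_1,\boldsymbol\zeta_2)$ adds at most $3\mu^2n$ to the mutual information with $v$, and that $Z_t$ adds at most $t/2$.

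For $o$, apply Lemma 10. Its reference law $Q$ depends on $\bar{\mathbf Y}$ but not on $v$. Given $v$, the $\vartheta_j$ are independent and symmetric, so the terms with $j\ne j'$ have mean zero. Hence $o$ adds at most $Cd$. Altogether,
$$I(v;\mathcal D,Z_t\mid\mathcal D_0)\le C(d+t).$$
Adding the second bound in (11) gives $E\,\mathrm{KL}(P_{v\mid\mathcal D,Z_t}\|Q_J)\le C(d+t)$. Use Lemma 8 when $\|J\|\le1/4$, and $\|u\|_2=1$ otherwise. Since $h\le d^2$,
$$E\|E[u\mid\mathcal D,Z_t]\|_2^2\le\frac{C(d+t)}{h}+\frac1d\le\frac{C(d+t)}{h}. \tag{12}$$

*Step 6: Conclusion.* Apply Lemma 7 given $\boldsymbol\alpha_3$, and then Jensen's inequality. The two mixtures are within total variation
$$C|\theta|d/\sqrt h+4de^{-d/2}.$$
This is at most $1/3$ when $\theta^2=ch/d^2=ca/d$. We also take $c$ small enough that $|\theta|\le(\rho-1)/3$. Every estimator then errs by at least $|\theta|$, with probability at least $1/3$, on some member of the family.

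Let $L$ be as in Lemma 6. If $p<7Ld^2$, then $p/n^3\le C/n$ and the first term suffices. Otherwise, take $a$ to be the largest power of two not exceeding $\min\{d,p/(7Ld^2)\}$. Then $p>Lp_1$ and $\theta^2\ge c\min\{1,p/n^3\}$. Lemma 6 transfers the bound to $\Gamma_{12}$. ∎

**Proof of Proposition 5.1.** Omit the towers, taking $A=A_c$, $x=z$ and $y=y^c$. Take $a=1$, and let $h=d\ge n$ be a power of two of order $p$ with $L(h+1)<p$. The proof of Lemma 6 with $A_0=0$ gives all its conclusions except sparsity of the equations in the first layer.

There are now no leaf readings, so the posterior given $\mathcal D_0=\mathbf U$ is exactly $Q_J$, and (12) improves to $C(n+t)/h$. The total variation is at most $C|\theta|n/\sqrt h$. For $n\le\sqrt p$, this is at most $1/3$ when $\theta$ is a small constant. ∎

## Appendix D: Proof of Theorem 5.4

**a.** Let $Q=\Sigma\pi$ and $W=\mathbf Y_2^T\mathbf X_2/n_0$. Replace the constraint in (4) by
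$$\|W\mathbf X_3^T(\mathbf Y_3b-\mathbf X_3e_k)/n_0\|_\infty\le\lambda.$$
At $b=b_k$, the residual is a multiple of the $k$-th error, so Bernstein's inequality gives feasibility. The proof of Lemma 4 then applies with $Q$ in place of $\pi$.

As in Theorem 5.2, with high probability $\lambda\le C\tau\sqrt{1+p/n}$ and $\|(W-Q^T)Q\|_{\max}\le C\tau$. Thus $\delta=\hat b_k-b_k$ satisfies
$$\|\delta\|_2^2\le C\|\delta\|_1\|Q^TQ\delta\|_\infty\le C\|\delta\|_2\,\tau\sqrt{1+p/n}.$$

**b.** Let $d$ be a power of two of order $\sqrt p$, small enough that Lemma 6 accommodates $p_1\le5d^2$. Put $q=\lceil\log d\rceil$. By hypothesis, $n\le c'd/q$, where $c'$ may be taken as small as needed.

Divide $d^2$ coordinates into $d$ groups of size $d$. Choose $j_i$ uniformly in group $i$, and let $u=d^{-1/2}\sum_ie_{j_i}$. Take one tower $(N,w)$ with $2d^2$ leaves, divided into $d$ cells of size $2d$. In each cell, assign the labels $1,\dots,d$ to distinct leaves uniformly at random. All these choices are independent. A leaf labeled $i$ has row $F_{r\cdot}=\sqrt{2/d}\,e_{j_i}^T$, and the other rows of $F$ vanish. Then $w^TF=u^T$ and $\|F\|\le\sqrt2$. Let
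$$A=\begin{pmatrix}I&0&0\\F&w&N\end{pmatrix}$$
act on $(\bar y,y_0,y^a)$. Both $A$ and $A^{-1}$ have bounded norm, and only $F$ is random.

Let $|\theta|=\min\{1,\rho-1\}/3$ and $b=(2-9\theta^2)^{1/2}$. With independent standard normal $\alpha_i,g_i,\xi,\xi'$, set
$$z'=(\alpha_1+b\alpha_2)u+g_1/\sqrt2,\qquad\zeta=-3\theta\alpha_3u+g_2/\sqrt2,\qquad z=z'+\zeta,$$
$$\bar y=(\alpha_1+2\alpha_2/b)u+\sqrt2g_1+g_3,\qquad y_0=-3\alpha_2/b,\qquad y_\star=\alpha_3,$$
$$x'=w\alpha_1+(I-ww^T)\xi',\qquad y^a=N^+(x'-F\bar y-\xi),\qquad x=(z,x').$$
The relevant covariances are
$$\operatorname{Cov}(z)=\operatorname{Cov}(\bar y,z)=I+3uu^T,\qquad\operatorname{Cov}(z,\alpha_1)=\operatorname{Cov}(\bar y,\alpha_1)=u,$$
$$\operatorname{Cov}(z,y_0)=-3u,\qquad\operatorname{Cov}(z,y_\star)=-3\theta u.$$
Hence $\bar y-z$, $y_0+u^T\bar y-\alpha_1$ and $y_\star-\theta y_0$ are uncorrelated with $x$. The residual of the second block row of $A$ is $w(y_0+u^T\bar y-\alpha_1)-(I-ww^T)\xi$. Also, $z-\alpha_1u$ is independent of $x'$ with covariance $I+2uu^T$, so $\operatorname{Cov}(x)$ is well conditioned. Thus Lemma 6 applies.

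The sample can be generated from $\boldsymbol\alpha_3$, $\boldsymbol\zeta$ and $\mathcal D=(\boldsymbol\alpha_1,\boldsymbol\alpha_2,\mathbf Z',\bar{\mathbf Y},o)$, where $o$ collects the leaf coordinates of $F\bar y+\xi$. The law of $(u,\mathcal D)$ does not depend on the sign of $\theta$.

By chi-squared tail bounds, all $\|\boldsymbol\alpha_i\|_2^2$ and $\|\bar{\mathbf Y}_j\|_2^2$ are at most $d/(2q)$ with probability $1-o(1)$. Condition on such $\boldsymbol\alpha_i$. At a cost of $o(1)$ in total variation, replace the leaf mean $\vartheta_j=\sqrt{2/d}\,\bar{\mathbf Y}_j$ by zero whenever $\|\vartheta_j\|_2^2>1/q$. Observing $\boldsymbol\zeta$ amounts to observing $\pm Z_{t_0}$, with $t_0=18\theta^2\|\boldsymbol\alpha_3\|_2^2\le d/q$.

Fix a group $i$ and $t\le t_0$. Reveal $j_{i'}$ and the leaves labeled $i'$ for all $i'\ne i$. Let $P_0$ be the law of $(\mathcal D,Z_t)$ when the $i$-th summand of $u$ and the label $i$ are deleted. Let $L_j$ be the likelihood ratio of the hypothesis $j_i=j$ to $P_0$. It is a product of two factors.

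The first factor comes from a shift of the Gaussian vector $(\mathbf Z',\bar{\mathbf Y},Z_t)$, of squared Mahalanobis length at most $C/q$. Its $q$-th moment is at most $e^{Cq}$.

Given $\bar{\mathbf Y}$, the second factor is a product of independent terms over the $d$ cells. In each cell, label $i$ is uniform on $d+1$ free leaves. With $r_1,\dots,r_q$ independent and uniform on these leaves, the $q$-th moment for one cell is
$$E\exp\big(\|\vartheta_j\|_2^2\,\#\{l<l':r_l=r_{l'}\}\big)\le(1+2/d)^q.$$
To see this, expose the $r_l$ in turn and use $e^x\le1+2x$ on $[0,1]$.

Therefore $E_0L_j^q\le e^{Cq}$. Revealing information can only increase the probability of guessing $j_i$, so
$$E\max_jP(j_i=j\mid\mathcal D,Z_t)\le d^{-1}E_0\max_jL_j\le d^{-1}(de^{Cq})^{1/q}\le C/d.$$
It follows that
$$E\|E[u\mid\mathcal D,Z_t]\|_2^2=d^{-1}\sum_{i,j}E\,P(j_i=j\mid\mathcal D,Z_t)^2\le C/d.$$
By Lemma 7, the mixtures at $\theta$ and $-\theta$ are within total variation $Cq^{-1/2}+o(1)$, which is at most $1/3$ for large $p$. Lemma 6 transfers the bound to $\Gamma_{12}$. ∎
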